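# Doubling the Spark: Exact Hitting Times for Random Partial Hadamard Matrices with Few Rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We investigate which values the spark of a random partial Hadamard matrix can take. Random rows of the $N\times N$ Walsh–Hadamard matrix are added one at a time, up to $N^c$ rows for a small absolute constant $c>0$. We prove that, with high probability, once the spark exceeds an absolute constant it is always of the form $2^j$ or $2^j-2$, and it changes exactly at hitting times defined by affine subspaces. The values $2^j-2$ do occur, but only early in the process. With high probability, the spark is a power of two throughout the range from $M$ to $N^c$ rows if $M\gg(\log N\log\log N)^2$, and this fails if $M\ll(\log N\log\log N)^2$. The proof rests on an exact classification of the sparse nullspace vectors that survive until shortly before each jump.

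## 1 Introduction

For a real matrix $\boldsymbol A$, the quantity

$$\operatorname{spark}(\boldsymbol A)=\min\{\|\boldsymbol x\|_0:\boldsymbol A\boldsymbol x=\boldsymbol 0,\ \boldsymbol x\ne\boldsymbol 0\}$$

is the girth of its vector matroid. It determines up to which sparsity all signals are identified by their measurements. Tillmann [19] developed branch & cut methods to compute it and tested them on 100 matrices. Nine of these (instances 92–100) consist of random rows of a Hadamard matrix. Seven were solved, with sparks

$$4,\ 4,\ 4,\ 4,\ 8,\ 4,\ 8,$$

and the best upper bounds found for the other two are $8$ and $16$. This suggests a question: *Is the spark of a random partial Hadamard matrix a power of two, however many rows have been drawn?*

A positive answer means that a single new row can double the spark. All circuits of intermediate size must then disappear no later than the last smallest one. Asymptotic estimates for the number of rows needed to reach a given spark cannot decide this, since they say nothing about the rows close to a transition.

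In this paper, we answer the question for the Walsh–Hadamard (Sylvester) matrix with $N$ columns, for at most $N^c$ rows and sparks above an absolute constant. The answer changes at about $(\log N\log\log N)^2$ rows. Well beyond that point, the spark jumps directly from $2^d$ to $2^{d+1}$. Well before it, the spark first jumps to $2^{d+1}-2$ and stays there for roughly $\frac12d\ln N$ rows. No other values appear.

After fixing notation, we discuss earlier work in Section 2 and state the results in Section 3. Section 4 shows that the Walsh transform of a sparse nullspace vector is concentrated on a very small set, and Section 5 turns this into an exact classification. The hitting times are analyzed in Section 6. Section 7 lists what remains open.

### 1.1 Notation & Preliminaries

Let $G=\mathbb F_2^n$, $N=2^n$ and $\chi_s(x)=(-1)^{s\cdot x}$. Let $\omega_1,\omega_2,\dots$ be independent uniform points of $G$, and put

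$$\Omega_m=\{\omega_1,\dots,\omega_m\},\qquad \boldsymbol A_m=(\chi_s(\omega_i))_{i\in[m],\,s\in G}.$$

The nullspace vectors of $\boldsymbol A_m$ are the coefficient vectors of the functions $f=\sum_s\hat f(s)\chi_s$ that vanish on $\Omega_m$. We write $\operatorname{spec}f=\operatorname{supp}\hat f$ and call $f$ *$k$-sparse* if $|\operatorname{spec}f|\le k$. A *part* of $f$ is the sum of some of its terms.

The uniform probability measure on $G$ is $\mu$, and $\nu$ is the empirical measure of $\omega_1,\dots,\omega_m$. Norms and inner products of functions refer to $\mu$, and $\overline E=G\setminus E$. By Cauchy–Schwarz, every $k$-sparse $h$ satisfies

$$\|h\|_\infty^2\le\|\hat h\|_{\ell_1}^2\le k\|h\|_2^2,\qquad \|h\|_4^4\le k\|h\|_2^4. \tag{1}$$

For a subspace $U\subseteq G$, a *$U$-set* is a union of cosets of $U^\perp$. The operator $P_U$ averages over these cosets; equivalently, $P_Uf$ is the part of $f$ with spectrum in $U$.

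Let $\mathcal W_d$ be the set of affine subspaces (*flats*) of codimension $d$, and let $F_d=|\mathcal W_d|$. Each $W\in\mathcal W_d$ is of the form $x_0+U^\perp$ for a $d$-dimensional subspace $U=U(W)$, and

$$1_W=2^{-d}\sum_{s\in U}\chi_s(x_0)\chi_s. \tag{2}$$

We call $W,W'\in\mathcal W_d$ *transversal* if $U(W)\cap U(W')=\{0\}$.

We write $\log$ for the binary logarithm. Constants in $O(\cdot)$ and $\lesssim$ are absolute unless a subscript indicates otherwise, and "w.h.p." means with probability tending to one as $n\to\infty$. Besides the Chernoff–Hoeffding and Efron–Stein inequalities [4], we use four standard facts.

* **(F1)** The number of $j$-dimensional subspaces of $G$ is between $2^{j(n-j)}$ and $4\cdot2^{j(n-j)}$. A random one meets a fixed one in dimension at least $i$ with probability at most $4\cdot2^{-i(n-2j)}$.
* **(F2)** (Relative Vapnik–Chervonenkis bound, see [3, Theorem 5.1].) Suppose a family $\mathcal T$ of sets has at most $\Pi$ traces on any $2m$ points. With probability at least $1-8\Pi e^{-mt/4}$, all $T\in\mathcal T$ satisfy $\mu(T)\le2\nu(T)+t$ and $\nu(T)\le2\mu(T)+t$.
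* **(F3)** (Balog–Szemerédi–Gowers and Ruzsa, see [18].) The *energy* of $A\subseteq G$ is the number of quadruples in $A^4$ with sum zero. For every $\kappa>0$ there is a $\kappa'>0$ such that any $A$ with $|A|\le k$ and energy at least $\kappa k^3$ has at least $\kappa'k$ elements in one coset of a subspace of size at most $k$.
* **(F4)** (Freiman, see [18].) If $T\subseteq G$ and $|T+T|<\frac32|T|$, then $T+T$ is a subspace.

## 2 Related Work

Lower bounds on $\operatorname{spark}(\boldsymbol A_m)$ have mostly come from the restricted isometry property. Following [6, 14], Haviv and Regev [12] established it at sparsity $k$ with $O(k\log^2k\log N)$ rows. Burstein, Iosevich and Krause [5] recently reduced this to $O(k\log(2k)\log(2eN/k))$.

In the other direction, Błasiok, Lopatto, Luh, Marcinek and Rao [2] showed that order $k\log k\log(N/k)$ rows are necessary when $k$ and $N/k$ exceed a fixed power of $\log N$. They find a subspace missed by the sample via the second moment method, and our treatment of missed flats follows theirs. These results determine the spark up to a constant factor in a wide range, but do not restrict its exact value.

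Several of our tools adapt known ideas. Balancing the description length of a sparse function against the chance of missing its support is the approach of Haviv and Regev [11] for Boolean functions. That paper also uses pairs of transversal flats, in a lower bound for property testing. Lemma 7 is a version of CountSketch [7], with the spectrum hashed into random cosets as in [10].

Sets of large energy are known to have large subsets with few generators [15, 17, 1, 16]. Lemmas 8 and 9 give a variant that also keeps the generated set polynomially small. Lemmas 12 and 13 are elementary relatives of the uncertainty principles in [8, 13] and of Fournier's stability theorem [9]; we claim no novelty for these two.

## 3 The Values of the Spark

By (2), a flat $W\in\mathcal W_d$ that is missed by $\Omega_m$ gives a nullspace vector with $2^d$ nonzero entries. There is a second source of short circuits. Call distinct $W,W'\in\mathcal W_d$ *twins at time $m$* if $W\cap\Omega_m=W'\cap\Omega_m$. Then $1_W-1_{W'}$ vanishes on $\Omega_m$. It has at most $2^{d+1}-2$ terms, with equality if the flats are transversal. Define

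$$\sigma_d=\min\{m:\Omega_m\text{ meets every }W\in\mathcal W_d\},$$
$$\tau_d=\min\{m\ge\sigma_d:\mathcal W_d\text{ contains no twins at time }m\}.$$

Since $W\triangle W'$ contains a flat of codimension $d+1$, we have $\sigma_d\le\tau_d\le\sigma_{d+1}$. Our first result says that these times determine the spark.

**Theorem 1.** *There are absolute constants $c>0$ and $d_0$ such that w.h.p., simultaneously for all $d_0\le d\le cn$ and all $m$,*

$$\operatorname{spark}(\boldsymbol A_m)=\begin{cases}2^{d+1}-2&\text{if }\sigma_d\le m<\tau_d,\\ 2^{d+1}&\text{if }\tau_d\le m<\sigma_{d+1}.\end{cases}$$

*In the first case, the sparsest nonzero nullspace vectors correspond precisely to the multiples of $\chi_s(1_W-1_{W'})$ for $s\in G$ and transversal twins $W,W'\in\mathcal W_d$.*

As $\sigma_j\ge2^j$, this covers all $m\le N^c$ with $\operatorname{spark}(\boldsymbol A_m)>2^{d_0}$. The second result tells when the first case occurs.

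**Theorem 2.** *Let $w=w(n)\to\infty$. W.h.p., the following hold for all $d_0\le d\le cn$.*

1. *If $2^d\ge w\,n\log n$, then $\tau_d=\sigma_d$.*
2. *If $2^d\le(n\log n)/w$, then $\tau_d-\sigma_d=\left(\frac12+O(2^{-d})+o(1)\right)d\ln N>0$.*

**Corollary 3.** *The probability that $\operatorname{spark}(\boldsymbol A_m)$ is a power of two for all $M\le m\le N^c$ tends to $1$ if $M/(\log N\log\log N)^2\to\infty$, and tends to $0$ if this ratio tends to $0$.*

From now on, let $p=2^{-d}$ and

$$m_d=\frac{\ln F_d}{-\ln(1-p)}.$$

This is the time at which the expected number of missed flats in $\mathcal W_d$ equals one. Most of the work goes into the following classification, which applies already somewhat *before* that time.

**Theorem 4.** *There are absolute constants $\gamma,c>0$ and $d_0$ such that, for each $d_0\le d\le cn$, the following holds with probability $1-O(1/N)$. If $f\neq0$ has fewer than $2^{d+1}$ terms and vanishes on $\Omega_m$ for some $m\ge(1-\gamma)m_d$, then*

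1. *$\operatorname{supp}f\in\mathcal W_d$, or*
2. *$f=\chi_s(b1_W+b'1_{W'})$ with $s\in G$, $b,b'\ne0$ and distinct $W,W'\in\mathcal W_d$.*

**Remark 5.** *For small $c$, these results concern only the first $N^{1/3}$ rows w.h.p., and those rows are distinct w.h.p. Hence Theorems 1 and 2 and Corollary 3 also hold for sampling without replacement.*

Throughout the proofs, $n$ is large and $d_0\le d\le cn$. Here $c$ is sufficiently small and $d_0$ sufficiently large in terms of the fixed parameters of the statement at hand. In the end, these parameters take finitely many absolute values.

## 4 Concentration of Sparse Nullspace Vectors

In this section and the next, put $k=2^{d+2}$ and fix an integer $m$ with $m_d/2\le m\le m_d$. By (F1), $m$ is of order $kdn$. We show that a sparse function which almost vanishes on the sample is concentrated on a set of measure $O(1/k)$. The same remains true after a low-dimensional part of the function is removed, however large that part is.

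**Proposition 6.** *For every $0<\theta\le1/2$ there is a $K$ such that the following holds with probability $1-O(1/N)$. Let $f$ be $k$-sparse with $\nu(\operatorname{supp}f)\le p$. Let $P=0$, or $P=P_U$ with $\dim U\le2d$, and put $g=f-Pf$. Then some set $E$ with $\mu(E)\le K/k$ satisfies*

$$\|f1_{\overline E}\|_2\le\theta\|g\|_2\qquad\text{and}\qquad\|g1_{\overline E}\|_2\le\theta\|g\|_2.$$

The proof needs three auxiliary results.

### 4.1 Sampling Level Sets

**Lemma 7.** *Let $\delta\ge1/k$, and let $\mathcal L$ be a nonempty family of subsets of $G$ of size at most $R$. With probability at least $1-N^{-2}$, the following holds for all $\lambda>0$ and all $k$-sparse $u$ with spectrum in a member of $\mathcal L$. If $\int\min\{u^2,\lambda^2\}\,d\mu\le\delta\lambda^2$, then*

$$\mu(|u|\ge2\lambda)\le2\nu(|u|>\lambda)+\Delta,\qquad\nu(|u|\ge2\lambda)\le2\mu(|u|>\lambda)+\Delta,$$

*where*

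$$\Delta\lesssim\frac{\delta\log(Rm)}{n}+\frac{\log(N|\mathcal L|)}{kdn}.$$

*Proof.* Scale so that $\lambda=1$. Let $j\ge0$ be maximal with $2^j\delta\le1/50$, or let $j=0$ if there is no such integer. Then $2^{-j}\le100\delta$. Choose independent uniform $a_1,\dots,a_j\in G$ and signs $\varepsilon_1,\dots,\varepsilon_j$, and put

$$v(x)=\sum_{I\subseteq[j]}\Big(\prod_{i\in I}\varepsilon_i\Big)\,u\Big(x+\sum_{i\in I}a_i\Big).$$

The coefficient $\hat v(s)=\hat u(s)\prod_i(1+\varepsilon_i\chi_s(a_i))$ is nonzero with probability at most $2^{-j}$. So $v$ is $r$-sparse with probability at least $9/10$, where $r=\lfloor1000k\delta\rfloor$.

Fix $x$. For $I\ne\emptyset$, the argument of $u$ is uniform. One of these terms exceeds $1$ in absolute value with probability at most $(2^j-1)\delta$. The sum of those that do not has second moment at most $(2^j-1)\delta$, by orthogonality of the sign products. Hence $|v(x)-u(x)|\ge1/2$ with probability at most $5(2^j-1)\delta\le1/10$.

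Replace $v$ by zero if it is not $r$-sparse. Call a set *correct at $x$* if it contains $x$ in case $|u(x)|\ge2$ and excludes $x$ in case $|u(x)|\le1$. Then $\{|v|>3/2\}$ is correct at each $x$ with probability at least $4/5$. The majority vote $T$ of $O(d)$ independent copies is incorrect at $x$ with probability at most $k^{-2}$. Therefore, whatever $\nu$ is, some outcome $T$ is incorrect on a set of $(\mu+\nu)$-measure at most $2k^{-2}$.

Let $\mathcal T$ consist of all such majority votes formed from $r$-sparse functions with spectra in a common member of $\mathcal L$. For a fixed spectrum, the trace of $\{|v|>3/2\}$ on $2m$ points is determined by $4m$ halfspaces in $\mathbb R^r$. This leaves at most $(4m+1)^{r+1}$ traces. Thus $\log\Pi\lesssim\log|\mathcal L|+dr\log(Rm)$, and (F2) gives the claim. □

### 4.2 Covering the Additively Structured Part of a Spectrum

With $R=N$, the error $\Delta$ is of order $\delta$, which is too large by a constant factor. We therefore confine the significant part of the spectrum to a set of size $k^{O(1)}$ that has a short description.

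**Lemma 8.** *Let $L\ge1$ and $\emptyset\ne A\subseteq G$ with $|A|\le k$. Suppose every $a\in A$ is the sum of at least $|A|^2/L$ triples in $A^3$. Put $t=\lceil192L\rceil$ and $\ell=20\lceil\log k/\log t\rceil$. Then there are sets $X_0,\dots,X_\ell$ of size at most $t+1$ such that $X_0+\Sigma+\Sigma$ contains at least half of $A$, where $\Sigma=X_1+\dots+X_\ell$.*

*Proof.* Write $\alpha=|A|$. Draw $b_1,\dots,b_t,b_1',\dots,b_t'$ independently and uniformly from $A$. Put $X=\{0,b_1,\dots,b_t\}$ and $X'=\{0,b_1',\dots,b_t'\}$. We claim that for each nonempty $B\subseteq A$, with probability at least $1/5$,

$$|A\cap(B+X+X')|\ge\min\{t|B|,\ \alpha/(24L)\}. \tag{3}$$

Let $D$ be the set of elements that are the sum of at least $\alpha/(2L)$ pairs in $A^2$. For $y\in A$, consider the bipartite graph

$$\Gamma_y=\{(b,b')\in A^2:b+b'\in D,\ y+b+b'\in B\}.$$

For each $a\in B$, at most $\alpha^2/(2L)$ representations $a=y+b+b'$ have $b+b'\notin D$. Hence $\sum_y|\Gamma_y|\ge|B|\alpha^2/(2L)$. Also, $|\Gamma_y|\le|B|\alpha$. Every degree in $\Gamma_y$ is at most $|\{a\in B:a+y\in D\}|\le2L|\Gamma_y|/\alpha$.

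Let $Z_y$ count the pairs $(i,j)$ with $(b_i,b_j')\in\Gamma_y$. Its mean is $z_y=t^2|\Gamma_y|/\alpha^2$. The degree bound gives

$$\mathbb EZ_y^2\le z_y(1+4Lz_y/t+z_y)\le z_y(1+2z_y),$$

so $\Pr(Z_y>0)\ge\min\{z_y,1\}/3$. The left side of (3) is at least $Q=|\{y:Z_y>0\}|$.

Suppose at least $\alpha/(4L)$ elements $y$ have $z_y\ge1$. Then with probability at least $1/5$, a sixth of them have $Z_y>0$, which gives (3).

Otherwise, the elements with $z_y<1$ account for at least $|B|\alpha^2/(4L)$ edges. Then $\mathbb EQ\ge t^2|B|/(12L)\ge16t|B|$. Deleting one of the $2t$ samples decreases $Q$ by at most $t|B|$, and these $2t$ decreases sum to at most $2Q$. By Efron–Stein, $\operatorname{Var}Q\le2t|B|\,\mathbb EQ\le(\mathbb EQ)^2/8$. Chebyshev's inequality now gives (3).

Start with $B=\{a\}$ and repeatedly replace $B$ by $A\cap(B+X+X')$, using fresh samples in each of $\ell/2$ rounds. The expected number of rounds needed to reach size $\alpha/(24L)$ is at most $\ell/4$. Thus $|A\cap(a+\Sigma)|\ge\alpha/(24L)$ with probability at least $1/2$. Fix an outcome in which this holds for at least half of all $a\in A$.

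We finish as in Ruzsa's covering argument. Among these elements, choose a maximal set $X_0$ for which the sets $A\cap(a+\Sigma)$ are disjoint. Then $|X_0|\le24L$, and $X_0+\Sigma+\Sigma$ contains all of these elements. □

**Lemma 9.** *For $2\le L\le k^2$, there is a family of $N^{O(Ld/\log L)}$ subsets of $G$, each of size $k^{O(1)}$, with the following property. Every $k$-sparse $h$ has a part $h'$ such that $\operatorname{spec}(h-h')$ lies in a member of the family and*

$$\|h'\|_4\lesssim(k/L)^{1/4}\|h\|_2.$$

*Proof.* Assume $\|h\|_2=1$. Put $k_j=(3/4)^jk$, $L_j=(3/4)^{j/2}L$ and $S_0=\operatorname{spec}h$. While $L_j\ge1$, we process a set $S_j$ of size at most $k_j$ as follows.

First set aside the elements with $\hat h(s)^2>4/k_j$; there are at most $k_j/4$ of them. From the rest, repeatedly delete an element that is the sum of fewer than $k_j^2/L_j$ triples of elements still present. Let $R_j$ be the deleted set. Charging each quadruple to its earliest deleted entry shows that $R_j$ has energy at most $4k_j^3/L_j$. So the part of $h$ on $R_j$ has fourth moment at most $64k_j/L_j$.

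Lemma 8, with parameter $L_j$, covers half of the surviving elements. The uncovered survivors and the elements set aside form $S_{j+1}$, which has size at most $k_{j+1}$.

Let $J$ be the first index with $L_J<1$. By (1), the part on $S_J$ has fourth moment at most $k_J\le k_J/L_J$. Let $h'$ be the part on $S_J\cup\bigcup_jR_j$. The norm bound follows because $k_j/L_j$ decreases geometrically.

The remaining spectrum lies in the union of $J=O(\log L)$ sumsets from Lemma 8, each of size $k^{O(1)}$. This union is specified by a list of

$$O\Big(\sum_{j<J}\frac{L_jd}{\log(2L_j)}\Big)=O\Big(\frac{Ld}{\log L}\Big)$$

elements of $G$, in a format that depends only on $k$ and $L$. □

*Proof of Proposition 6.* If $P=P_U$, then $Pg=0$, and so $Pf\cdot P1_{\overline E}=P(f1_{\overline E})+P(g1_E)$ for every set $E$. Hence

$$|Pf|\le2P(|f|1_{\overline E})+2P(|g|1_E)\qquad\text{wherever }P1_E\le1/2. \tag{4}$$

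This is trivially true for $P=0$ as well.

It suffices to prove the first inequality of the proposition. Indeed, let $E'=E\cup\{P1_E>\theta^2\}$, which has measure at most $(1+\theta^{-2})\mu(E)$. Outside $E'$, we have $P(|g|1_E)\le\theta\sqrt{P(g^2)}$. Then (4) gives $\|g1_{\overline{E'}}\|_2\le5\theta\|g\|_2$, and we can rename the constants.

Choose a small absolute $\varepsilon>0$, then a large absolute power of two $B$, and then a large power of two $K=K(\theta)$. Put $\delta_0=K/k$. For each power of two $\delta\in[\delta_0,1]$, let

$$L=B\theta^{-4}k\delta,\qquad J=\lceil\log\log L\rceil.$$

Let $\mathcal L_\delta$ consist of the unions of a subspace of dimension at most $2d$ with $J$ members of the family from Lemma 9. Its members have size $k^{O(1)}$. For large $K$,

$$\log|\mathcal L_\delta|=O\big(dn(1+JL/\log L)\big)\le\varepsilon k\delta dn.$$

We assume the conclusion of Lemma 7 for $\mathcal L_\delta$ with parameter $C\delta$, where $C$ is a large absolute constant independent of $\varepsilon$, and for $\{G\}$ with parameter $64\varepsilon\delta$. These are $O(d)$ events. In all of them $\Delta=O(\varepsilon\delta)$, because $\log m\lesssim d+\log n$ and $c$ is small.

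Order the points of $G$ by decreasing $|f|$, and let $f^*(t)$ be the value of $|f|$ at position $tN$. Let $E$ consist of the first $\delta_0N$ points. Let $M$ be the maximum of $t^{2/3}f^*(t)$ over powers of two $t\in[\delta_0,1]$, attained at $t=\delta$, and put $\lambda=f^*(\delta)$.

For any power of two $t\ge\delta_0$, split $f1_{\overline E}=f_{\le t}+f_{>t}$ according to whether the position is at most $tN$. Summing over dyadic blocks of positions gives

$$\|f_{\le t}\|_{4/3}\lesssim Mt^{1/12},\qquad\|f_{>t}\|_2\lesssim Mt^{-1/6}. \tag{5}$$

Suppose that $\|f1_{\overline E}\|_2>\theta\|g\|_2$. Then $M>0$ and $\|g\|_2\lesssim\theta^{-1}M\delta_0^{-1/6}$. Put $t=B\delta$ and $\xi=Mt^{-1/6}$. The set $Y=E\cup\{P1_E>1/2\}$ has measure at most $3\delta_0$. By (4), $|g|\le g_1+g_2$, where

$$g_1=|g|1_Y+2P(|g|1_E)+|f_{\le t}|+2P|f_{\le t}|,\qquad g_2=|f_{>t}|+2P|f_{>t}|.$$

By (5) and Hölder's inequality,

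$$\|g_1\|_{4/3}\lesssim\delta_0^{1/4}\|g\|_2+Mt^{1/12}\lesssim(L/k)^{1/4}\xi,\qquad\|g_2\|_2\lesssim\xi.$$

Let $h_0=g$, and obtain $h_{j+1}$ from $h_j$ by Lemma 9. Each $h_{j+1}$ is a part of $g$, so

$$\|h_{j+1}\|_2^2=\langle h_{j+1},g\rangle\le\|h_{j+1}\|_4\|g_1\|_{4/3}+\|h_{j+1}\|_2\|g_2\|_2\lesssim\xi\|h_j\|_2.$$

Since $\|h_0\|_2\lesssim L\xi$, the function $h=h_J$ satisfies $\|h\|_2^2\lesssim\xi^2=B^{-1/3}\delta\lambda^2$. For large $B$, we obtain $\|h\|_2^2\le\varepsilon\delta\lambda^2$.

The function $u=f-h$ has its spectrum in a member of $\mathcal L_\delta$. By (5) with $t=\delta$, it satisfies $\int\min\{u^2,\lambda^2\}\,d\mu\lesssim\delta\lambda^2$. Moreover, $\mu(|u|\ge\lambda/2)\ge(1-4\varepsilon)\delta$. Applying Lemma 7 to $u$ at level $\lambda/4$ and to $h$ at level $\lambda/8$ gives

$$\nu(|u|>\lambda/4)\ge\delta/3,\qquad\nu(|h|\ge\lambda/4)=O(\varepsilon\delta)\le\delta/6.$$

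Thus $\nu(\operatorname{supp}f)\ge\delta/6\ge K/(6k)>p$, a contradiction. □

## 5 Classification of Sparse Nullspace Vectors

### 5.1 Extracting Components

We first show that a function as in Proposition 6 has a low-dimensional part that is concentrated on a set with few sample points.

**Proposition 10.** *For every $0<\eta<1$ there are $0<\zeta\le\eta$ and $D\in\mathbb N$ such that the following holds with probability $1-O(1/N)$. Let $f$ be $k$-sparse with $\nu(\operatorname{supp}f)\le p$. Call a subspace $U$ closed if $\dim U\le d+D$ and every coset of $U$ other than $U$ contains at most $\zeta k$ elements of $\operatorname{spec}f$.*

*Let $P=0$, or $P=P_U$ with $U$ closed, and suppose that $g=f-Pf\ne0$. Then there are a closed $U'$ and a $U'$-set $T$ such that $h=P_{U'}g$ is nonzero and*

$$\|h1_T\|_2^2\ge(1-\eta)\|h\|_2^2,\qquad\nu(T)\le\nu(\operatorname{supp}f)+\eta p.$$

*Proof.* We choose $\zeta$ at the end and set $D=3+\lceil1/\zeta\rceil$. Assume $\|g\|_2=1$.

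Characters from different cosets of a subspace $V$ are orthogonal on each coset of $V^\perp$. So if $V$ is closed and $v$ is a part of $f$ with spectrum outside $V$, Cauchy–Schwarz gives the pointwise bound

$$P_V(v^2)\le\zeta k\|v\|_2^2. \tag{6}$$

*Choice of $U'$.* Proposition 6 with $\theta=1/2$ gives $\|g\|_4^4\gtrsim k$. Let $\beta>0$ be a small absolute constant. By (1), the part of $g$ with $\hat g(s)^2<\beta/k$ and the part with $\hat g(s)^2>1/(\beta k)$ each have fourth moment at most $\beta k$. The spectrum of the remaining part therefore has energy $\gtrsim k^3$.

By (F3), there is a subspace $U_0$ of dimension at most $d+3$ with $\|P_{U_0}g\|_2^2\ge b$, for an absolute $b>0$. As long as another coset contains more than $\zeta k$ elements of $\operatorname{spec}f$, adjoin it to the subspace. After at most $1/\zeta$ steps we obtain a closed $U'$, and $\|h\|_2^2\ge b$.

*Choice of $T$.* Take $E$ and $K$ from Proposition 6 with $\theta=\eta b/2$. Put $\lambda=\theta\sqrt{k/K}$ and $T=\{|h|\ge\lambda\}$. Since $T$ is a $U'$-set,

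$$\|h1_{\overline T}\|_2^2=\langle h1_{\overline T},g\rangle\le\lambda\sqrt{\mu(E)}+\theta\le\eta b.$$

This proves the first assertion. Note that $\mu(T)\le\lambda^{-2}=O_\eta(p)$. Here and below, the constants in $O_\eta$ do not depend on $\zeta$.

*Zeros of $f$ in $T$.* Put $g'=g-h$ and $Z=\{|Pf|\ge\lambda/2\}$. As $f=Pf+h+g'$, every zero of $f$ in $T$ lies in $Z$ or satisfies $|g'|\ge\lambda/2$. By (6),

$$\mu(T\cap\{|g'|\ge\lambda/8\})=O_\eta(\zeta p). \tag{7}$$

If $P=0$, then $Z$ is empty. Otherwise, (6) gives $P|g|\le\sqrt{\zeta k}\le\lambda/8$ for small $\zeta$. By (4), every point of $Z$ then satisfies $P1_E>1/2$ or $P(|f|1_{\overline E})\ge\lambda/8$. Hence $\mu(Z)=O_\eta(p)$.

Since $Z$ is a $U$-set, (6) now yields $\mu(Z\cap\{|g|\ge\lambda/2\})=O_\eta(\zeta p)$. On $T$ we have $|g|+|g'|\ge\lambda$. Together with (7), this shows that $\mu(T\cap Z)=O_\eta(\zeta p)$.

*Passing to the sample.* We use Maurey's empirical method. By (1), $g'/\sqrt k$ is the expectation of a random element of $\{0\}\cup\{\pm\chi_s:s\in G\}$. By Hoeffding's inequality, there is a function $v$, equal to $\sqrt k$ times an average of $O_\eta(d)$ such elements, with

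$$(\mu+\nu)(|v-g'|>\lambda/8)\le2k^{-2}.$$

The set $R=T\cap(Z\cup\{|v|\ge\lambda/4\})$ therefore satisfies

$$\mu(R)=O_\eta(\zeta p),\qquad\nu(T\setminus\operatorname{supp}f)\le\nu(R)+2k^{-2}.$$

The sets $T$ and $Z$ each consist of $O_{\eta,\zeta}(1)$ cosets of a subspace of codimension at most $2d$. So for large $n$, the set $R$ belongs to a fixed family of $N^{O_\eta(d)}$ sets. A fixed set of measure $O_\eta(\zeta p)$ has $\nu$-measure at least $\eta p/2$ with probability at most $(O_\eta(\zeta))^{\eta pm/2}$. Since $pm\gtrsim dn$, a union bound proves the second assertion if $\zeta$ is small enough. □

### 5.2 Sets of Small Dimension and Uncertainty Bounds

**Lemma 11.** *There is a function $\varepsilon(\beta)$, tending to $0$ as $\beta\to0$, with the following property. Fix $D\in\mathbb N$ and a small $\beta>0$, and let $m\ge(1-\beta)m_d$. With probability $1-O(1/N)$, all $U$-sets $T$ with $\dim U\le d+D$ satisfy:*

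1. *If $\nu(T)\le\beta p$, then $\mu(T)\le(1+\varepsilon(\beta))p$.*
2. *If $\mu(T)\le\beta p$, then $\nu(T)\le\varepsilon(\beta)p$.*
3. *If $\nu(T)=0$ and $\beta\le2^{-D-2}$, then $\mu(T)\le p$.*

*Proof.* Enlarging $U$, we may assume $\dim U=d+D$. Passing to subsets, it suffices to exclude counterexamples of measure at most $3p$. These consist of at most $3\cdot2^D$ cosets, so by (F1) there are at most $F_d^{1+O_D(1/d)}$ candidates. Also, $pm\ge(1-\beta)(1-p)\ln F_d$.

By the Chernoff bounds, a fixed candidate violates item 1 or item 2 with probability at most

$$\exp\big(-pm(1+\varepsilon-\beta\ln(3e/\beta))\big)\qquad\text{or}\qquad(e\beta/\varepsilon)^{\varepsilon pm},$$

respectively. Both are at most $F_d^{-1-\varepsilon/2}$ if $\varepsilon=\varepsilon(\beta)$ tends to zero slowly enough.

A counterexample to item 3 has measure at least $(1+2^{-D})p$. It is missed with probability at most $F_d^{-(1+2^{-D})(1-\beta)}$. A union bound completes the proof. □

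**Lemma 12.** *Let $j\ge0$ be an integer and $0<|\operatorname{spec}f|\le2^{j+1}$. Then $\mu(\operatorname{supp}f)\ge2^{-j}$, unless $\operatorname{spec}f$ is an affine subspace of dimension $j+1$. The same holds with spectrum and support exchanged.*

*Proof.* We use induction on $j$; a single character has full support. Suppose $S=\operatorname{spec}f$ has at least two elements and is not an affine subspace of dimension $j+1$. Then $j\ge1$.

A nonempty set on which every character is constant or balanced is an affine subspace, as the Fourier expansion of its indicator shows. So some map $s\mapsto\chi_s(a)$ splits $S$ into two nonempty classes, one of size less than $2^j$. The part of $f$ on that class is $(f\pm f(\cdot+a))/2$. Its support has measure at most $2\mu(\operatorname{supp}f)$, and at least $2^{-(j-1)}$ by induction. The last statement follows by applying the first to $\hat f$. □

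**Lemma 13.** *Let $h\ne0$ and $T\subseteq G$ satisfy*

$$|\operatorname{spec}h|\le(1+\beta)/p,\qquad\mu(T)\le(1+\beta)p,\qquad\|h1_T\|_2^2\ge(1-\beta)\|h\|_2^2.$$

*If $\beta$ is small enough, there is a function $\varphi=\chi_s1_W$ with $W\in\mathcal W_d$ such that*

$$|\operatorname{spec}h\,\triangle\operatorname{spec}\varphi|=o(1/p),\qquad\mu(T\triangle W)=o(p),\qquad\langle h,\varphi\rangle\ne0.$$

*Here $o(\cdot)$ refers to $\beta\to0$, uniformly in $d$ and $n$.*

*Proof.* Assume $\|h\|_2=1$ and write $S=\operatorname{spec}h$. Since $h^2\le|S|$, both $p|S|$ and $\mu(T)/p$ are $1+o(1)$. Moreover, $\int_T(|S|-h^2)\,d\mu\le4\beta$. So the set $T'=\{x\in T:h(x)^2\ge(1-\sqrt\beta)|S|\}$ has measure $(1+o(1))p$.

For $x\in T'$, the unit vector $v_x=|S|^{-1/2}(\chi_s(x))_{s\in S}$ is within $o(1)$ of $\pm\hat h$. Hence the function $b=|S|^{-1}\sum_{s\in S}\chi_s$ satisfies

$$|b(x+x')|=|v_x\cdot v_{x'}|=1-o(1)\qquad(x,x'\in T').$$

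As $\|b\|_2^2=1/|S|$, we get $\mu(T'+T')=(1+o(1))p$. By (F4), $V=T'+T'$ is a subspace, and its measure must be exactly $p$. Fix $x_0\in T'$ and put $W=x_0+V\supseteq T'$.

The mean of $b^2$ on $V$ is the probability that two random elements of $S$ lie in the same coset of $V^\perp$. So one coset $s+V^\perp$ contains all but $o(1/p)$ elements of $S$. By (2), the normalized coefficient vector of $\varphi=\chi_s1_W$ is within $o(1)$ of $\pm v_{x_0}$, and hence of $\pm\hat h$. □

### 5.3 Exact Form of the Nullspace Vectors

*Proof of Theorem 4.* Let $\eta$ be a sufficiently small absolute constant. In this proof, $o(1)$ denotes a quantity bounded by a function of $\eta$ that tends to zero with $\eta$. Take $\zeta$ and $D$ from Proposition 10, and put $\gamma=\min\{\eta,2^{-D-2}\}$. It suffices to treat $m=\lceil(1-\gamma)m_d\rceil$. We assume the conclusions of Proposition 10, and of Lemma 11 for the finitely many parameter choices used below.

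Let $f\neq0$ vanish on $\Omega_m$, and suppose that $S=\operatorname{spec}f$ has fewer than $2/p$ elements. Proposition 10 with $P=0$ gives $U_1$, $T_1$ and $h_1=P_{U_1}f$.

Suppose first that $f=h_1$. Then $\operatorname{supp}f$ is a $U_1$-set missed by the sample, so it has measure at most $p$ by Lemma 11, item 3. By Lemma 12, its measure is exactly $p$. If it were not a flat, Lemma 12 with the roles exchanged would give $|S|\ge2/p$. This is the first alternative.

Now let $f\ne h_1$. Proposition 10 with $P=P_{U_1}$ gives $U_2$, $T_2$ and $h_2$. The spectra of $h_1$ and $h_2$ are disjoint subsets of $S$. By Lemma 11, $\mu(T_i)\le(1+o(1))p$, so (1) gives $|\operatorname{spec}h_i|\ge(1-o(1))/p$. As $|S|<2/p$, both spectra have size $(1+o(1))/p$.

Lemma 13 therefore provides functions $\varphi_i=\chi_{s_i}1_{W_i}$. Their spectra $A_i$ are affine subspaces of dimension $d$, and

$$|S\triangle(A_1\cup A_2)|=o(1/p). \tag{8}$$

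The subspace $U_i$ contains more than half of $A_i$, and hence all of it. Thus $W_i$ is a $U_i$-set, and Lemma 11, item 2, gives

$$\nu(W_i)\le\nu(T_i)+\nu(W_i\setminus T_i)=o(p). \tag{9}$$

We have $W_1\ne W_2$. Otherwise $A_2$ would be a translate of $A_1$, and one coset of $U_1$ would contain most of $\operatorname{spec}h_2$. As $\operatorname{spec}h_2$ avoids $U_1$, this contradicts the closedness of $U_1$. Consequently, $\mu(W_1\cup W_2)\ge3p/2$.

It follows that *no subspace of dimension at most $d+D$ contains at least $\eta/p$ elements of each of $A_1$ and $A_2$.* Indeed, adding $U(W_1)$ and $U(W_2)$ to such a subspace would give a subspace $U$ of dimension at most $d+D+2\log(1/\eta)$. By (9), the $U$-set $W_1\cup W_2$ would contradict Lemma 11, item 1.

Let $\psi$ be $f$ minus its orthogonal projection onto the span of $\varphi_1$ and $\varphi_2$. We show that $\psi=0$. By (8) and (9), $\psi$ is $k$-sparse and $\nu(\operatorname{supp}\psi)=o(p)$. If $\psi\ne0$, Proposition 10 with $P=0$ gives $U_3$, $T_3$ and $h_3=P_{U_3}\psi$ with $\nu(T_3)=o(p)$. In particular, $\mu(T_3)\le(1+o(1))p$.

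By the preceding observation, we may assume that $|U_3\cap A_2|<\eta/p$. Then all but $o(1/p)$ elements of $\operatorname{spec}h_3$ lie in $A_1$. So Lemma 13 applies and gives $\varphi_3=\chi_{s_3}1_{W_3}$. Its spectrum shares more than half of its elements with $A_1$ and thus equals $A_1$. As before, $A_1\subseteq U_3$ and $\nu(W_3)=o(p)$.

The flats $W_1$ and $W_3$ are parallel. If they were distinct, their union would contradict Lemma 11, item 1. Hence $\varphi_3=\pm\varphi_1$, and

$$0\ne\langle h_3,\varphi_1\rangle=\langle\psi,P_{U_3}\varphi_1\rangle=\langle\psi,\varphi_1\rangle=0,$$

a contradiction.

Thus $f=b_1\varphi_1+b_2\varphi_2$. Both coefficients are nonzero because $|S|>1/p$. Since $|S|<2/p$, there is an $s\in A_1\cap A_2$. Then $\varphi_i=\pm\chi_s1_{W_i}$, which is the second alternative. □

## 6 Hitting Time Bounds

It remains to study missed flats and twins. A random point avoids the symmetric difference of two transversal flats with probability $q=p^2+(1-p)^2$. Put

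$$m_d'=\frac{2\ln F_d}{-\ln q},\qquad\rho_d=p^2m_d.$$

Expanding the logarithms and using (F1) gives

$$m_d'-m_d=\left(\tfrac12+O(p)\right)\ln F_d,\qquad\rho_d=(1+O(p))\,p\ln F_d=\Theta(dn2^{-d}). \tag{10}$$

The parameter $\rho_d$ is the expected number of sample points in the intersection of two transversal flats at time $m_d$. It separates the two cases of Theorem 2.

**Proposition 14.** *Let $1\le t\le n/100$.*

1. *With probability $1-O(e^{-t})$, we have $|\sigma_d-m_d|\le t/p$, and all twins in $\mathcal W_d$ at times $m\ge\sigma_d$ are transversal.*
2. *If $\rho_d\le1$, then $\Pr(\tau_d>\sigma_d)=O(e^{-t}+\rho_de^{4t})$.*
3. *If $d\le2\log n$, then $|\tau_d-m_d'|\le t/p$ with probability $1-O(e^{-t/2})$.*

*Proof.* We repeatedly use that $pm\le(1+O(p))\,d\ln N$ for $m\le m_d'$.

*Item 1.* The expected number of missed flats at time $m$ is $(1-p)^{m-m_d}$, which gives the upper bound on $\sigma_d$. Let $X$ be their number at time $m_0=\lfloor m_d-t/p\rfloor$. Then $e^t\le\mathbb EX\lesssim e^{2t}$.

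Consider distinct flats $W,W'$, and put $i=\dim(U(W)\cap U(W'))$. If they are disjoint or transversal, both are missed with probability at most $(1-p)^{2m_0}$. Otherwise, $1\le i\le d-1$ and $\mu(W\cap W')=2^ip^2$. For $j\in\{i,i+1\}$ with $j\le d-1$,

$$(1-2p+2^jp^2)^{m_0}\le(1-p)^{2m_0}N^{1.01\,d2^{j-d}}\le(1-p)^{2m_0}N^{0.6i}. \tag{11}$$

The last step uses that $2^i/i$ is nondecreasing and $d$ is large. By (F1), the proportion of pairs with a given $i$ is at most $4N^{-0.9i}$.

For $j=i$, the left side of (11) is the probability that both flats are missed. Hence

$$\operatorname{Var}X/(\mathbb EX)^2\le1/\mathbb EX+O(N^{-0.3}),$$

and $\sigma_d>m_0$ with probability $1-O(e^{-t})$.

For $j=i+1$, the left side of (11) is the probability that the flats are twins at time $m_0$. So the expected number of intersecting twins with $1\le i\le d-2$ is $O(e^{4t}N^{-0.3})=O(e^{-t})$. Twins at a later time are also twins at time $m_0$. Finally, if $W,W'$ are disjoint, or intersect with $i=d-1$, then $W\triangle W'$ contains a member of $\mathcal W_d$. Such flats are not twins at any time $m\ge\sigma_d$.

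*Item 2.* Suppose that the events just established hold and that $\tau_d>\sigma_d$. Then there are transversal twins $W,W'$ at time $m_0$ such that the first sample point in $W\cup W'$ lies in $W\cap W'$. We distinguish whether this point arrives by time $m_0$ or later. For a fixed pair, the probability is at most

$$\big(q^{m_0}-(1-p)^{2m_0}\big)+(1-p)^{2m_0}\frac{p}{2-p}\lesssim\rho_d(1-p)^{2m_0}.$$

Summing over all pairs gives $O(\rho_d(\mathbb EX)^2)=O(\rho_de^{4t})$.

*Item 3.* Let $Y$ count the ordered transversal twins at time $m$. By (F1), $\mathbb EY=(1-o(1))q^{m-m_d'}$. Together with item 1, this gives the upper bound on $\tau_d$. For the lower bound, take $m=\lfloor m_d'-t/p\rfloor$, so that $\mathbb EY\gtrsim e^t$. It suffices to show that $Y>0$ with the stated probability.

Consider transversal pairs $(W_1,W_2)$ and $(W_3,W_4)$, and write $U_a=U(W_a)$. Put

$$j=\dim\big((U_1+U_2)\cap(U_3+U_4)\big),\qquad i_{ab}=\dim(U_a\cap U_b)$$

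for $a\in\{1,2\}$ and $b\in\{3,4\}$. Transversality gives $\sum i_{ab}\le j$. By (F1) and $d\le2\log n$, the proportion of quadruples with a given $j$ is at most $N^{-j+o(1)}$.

The probability that both pairs are twins, divided by $q^{2m}$, is at most

$$\exp\Big(mq^{-2}\sum_{a,b}\mu(W_a\cap W_b)\Big)\le N^{\sum'd\,2^{i_{ab}-d}+O(dp)},$$

where $\sum'$ runs over the pairs with $W_a\cap W_b\ne\emptyset$. The quantity $d2^{i-d}$ equals $dp$ for $i=0$, is at most $i-1/2$ for $0<i<d$, and equals $d$ for $i=d$.

Call a quadruple *exceptional* if $j=\sum i_{ab}$ and, for all $a,b$, either $i_{ab}=0$ or $W_a=W_b$. By these estimates, all other quadruples contribute $O(N^{-1/3})(\mathbb EY)^2$ to $\mathbb EY^2$. The exceptional ones fall into three classes.

* If $j=0$, the two events are independent. The contribution is at most $(\mathbb EY)^2$.
* If $j=d$, the pairs share one flat, and the three subspaces involved are independent. The probability is $(p^3+(1-p)^3)^m\le q^{3m/2}$. There are at most $4F_d^3$ such quadruples, so they contribute $O((\mathbb EY)^{3/2})$.
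* If $j=2d$, the pairs coincide up to order. The contribution is $2\,\mathbb EY$.

By Chebyshev's inequality, $\Pr(Y=0)\lesssim(\mathbb EY)^{-1/2}+N^{-1/3}\lesssim e^{-t/2}$. □

*Proof of Theorem 1.* Apply Theorem 4 and Proposition 14, item 1, with $t=2\ln n$. W.h.p., their conclusions hold for all $d_0\le d\le cn$. In particular, $\sigma_d\ge(1-\gamma)m_d$.

Let $m\ge\sigma_d$, and let $f\ne0$ vanish on $\Omega_m$ and have fewer than $2^{d+1}$ terms. Every flat in $\mathcal W_d$ is hit, so Theorem 4 gives $f=\chi_s(b1_W+b'1_{W'})$. This function is nonzero on $W\triangle W'$, so $W$ and $W'$ are twins, and hence transversal. Their intersection contains a sample point, which forces $b'=-b$. Thus $f$ has exactly $2^{d+1}-2$ terms.

Such an $f$ exists if and only if $m<\tau_d$. For $m<\sigma_{d+1}$, a missed flat gives $\operatorname{spark}(\boldsymbol A_m)\le2^{d+1}$. Both cases follow. □

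*Proof of Theorem 2.* We may assume $w\le\log n$. In the first range, (10) shows that $\rho_d\lesssim1/w$ and that $\rho_d$ decreases geometrically in $d$. Apply Proposition 14, item 2, with $t=\frac15\ln(1/\rho_d)$. The failure probabilities sum to $O(\sum_d\rho_d^{1/5})=o(1)$.

In the second range, $\rho_d\gtrsim w$, and $\rho_d$ grows geometrically as $d$ decreases. Apply items 1 and 3 with $t=\sqrt{\rho_d}$. The failure probabilities again sum to $o(1)$. By (10),

$$\tau_d-\sigma_d=\left(\tfrac12+O(p)+O(\rho_d^{-1/2})\right)\ln F_d,$$

and $\ln F_d=(1+o(1))\,d\ln N$ in this range. □

*Proof of Corollary 3.* For $d_0\le d=O(\log n)$, w.h.p. $\sigma_d=(1+o(1))m_d=\Theta(2^ddn)$.

If $M/(n\log n)^2\to\infty$, choose such a $d$ with $2^d/(n\log n)\to\infty$ and $m_d\le M/2$. Then w.h.p. $\sigma_d\le M$, and Theorems 1 and 2 give only powers of two for $\sigma_d\le m\le N^c$.

If $M/(n\log n)^2\to0$, choose $d\geq d_0$ with $2^d=o(n\log n)$ and $m_d\ge2M$. Then w.h.p. $M\le\sigma_d\le N^c$, and the spark at time $\sigma_d$ is $2^{d+1}-2$. □

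## 7 Concluding Remarks and Outlook

We have shown that, for at most $N^c$ rows and sparks above an absolute constant, the spark of a random partial Walsh–Hadamard matrix is determined w.h.p. by missed flats and pairs of twins. In this range, the exact value can therefore be found w.h.p. in time $N^{O(\log m)}$, by enumerating the flats of codimension at most $\log m+1$ and their pairs. Unlike the methods of [19], this search does not certify optimality for an individual matrix. It does suggest a primal heuristic for such instances.

Our constants $c$ and $d_0$ are not explicit, so the theorems make no assertion about the small matrices tested in [19]. We have not classified the values taken below $2^{d_0}$. Nor have we found the limiting probability of $\tau_d>\sigma_d$ when $2^d$ is of order $n\log n$.

The main obstacle to allowing more rows lies in Proposition 6, where specifying an element of a set of size $k^{O(1)}$ must be much cheaper than specifying an element of $G$. It would be interesting to know whether Theorem 1 extends to $N^{1-\varepsilon}$ rows, and which values replace $2^j-2$ for the Fourier matrices of other finite abelian groups.
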